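\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\hh}{\mathrm{h}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{On the worst-case size of Neural Networks for matrix multiplication and inversion over activation functions with bounded increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}

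\noindent
Romera and B\'arcena-Petisco multiply $n\times n$ matrices with $O(n^{\log_2 7})$ copies of a Neural Network for the product of two scalars, for any activation function that admits such networks. We study the worst case among those activation functions that have bounded increments, which include the bounded and the Lipschitz ones. Let $\varepsilon=2^{-\ell}$ be the uniform error. For every $\Psi(\ell)=o(\ell^2)$ we construct a bounded continuous activation function in this class for which multiplying matrices with bounded entries, or inverting matrices near the identity, requires $n^2\Psi(\ell)$ neurons. This holds for any depth and any weights, once $\ell$ exceeds a constant times $\log^4(2n)$. Conversely, every activation function in the class performs both tasks with $O(n^2\ell^2+n^\tau\ell\log^5\ell)$ weights, for any $\tau$ above the matrix multiplication exponent $\omega$. Hence, in the range $\ell\ge n^\gamma$ with $\gamma>\omega-2$, the bound $O(n^2\ell^2)$ holds throughout the class, and its factor $\ell^2$ cannot be lowered.

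\section{Introduction}

The size of a Neural Network that performs a numerical task depends on the algorithm that it imitates and on its activation function. Romera and B\'arcena-Petisco \cite{RB} separate these two ingredients for matrix multiplication and inversion, the operations behind the analysis of parametric PDEs in \cite{KPRS}. Their only assumption on the activation function $\varrho$ is that some network $\Pi^\varrho$ approximates the product of two scalars. With the Strassen algorithm, they multiply $n\times n$ matrices using
\begin{equation}\label{eq:RB}
O\big(n^{\log_2 7}\,M(\Pi^\varrho)\big)
\end{equation}
weights, where $M(\Pi^\varrho)$ is the number of weights of $\Pi^\varrho$ at a suitable accuracy. They then ask for the smallest networks for these tasks.

For ReLU and error $2^{-\ell}$, the factor $M(\Pi^\varrho)$ is of order $\ell$. In general it is left unspecified. This raises two questions about \eqref{eq:RB}: how large can that factor be, and how many times must it be paid? We study them for activation functions with bounded increments. At high accuracy, the answers are $\ell^2$ and $n^2$, in the sense made precise below.

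\subsection{Our Contribution}

\begin{itemize}
\item \textbf{Lower bound.} Given any $\Psi(\ell)=o(\ell^2)$, Theorem \ref{th:lower} provides a non-zero continuous activation function, vanishing at infinity, for which both operators need more than $n^2\Psi(\ell)$ neurons when $\ell\ge\ell_0+32\log_2^4n$. Depth, weights and skip connections are unrestricted, and linear operations are free. Thus a bounded continuous activation function can be almost quadratically worse than ReLU, and its cost cannot be shared among the entries of the matrix.

\item \textbf{Upper bound.} For every activation function with bounded increments that satisfies the hypothesis of \cite{RB}, Theorem \ref{th:upper} gives networks with $O(n^2\ell^2+n^\tau\ell\log^5\ell)$ weights, for any $\tau>\omega$. The factor $\ell^2$ is paid once per input and output, rather than once per scalar multiplication.

\item \textbf{Sharpness.} The two bounds meet when $\ell\ge n^\gamma$ with $\gamma>\omega-2$ (Corollary \ref{cor:sharp}). In particular, $M(\Pi^\varrho)=O(\ell^2)$ for every activation function in the class, and no function that is $o(\ell^2)$ is a bound for all of them.
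\end{itemize}

The main tool is Proposition \ref{prop:segment}, an entropy estimate showing that a circuit of $W$ noisy threshold gates cannot always locate its input in $[0,1]^d$ to much more than $\sqrt{W/d}$ binary digits, up to a polylogarithmic term.

\subsection{State of the art}

We review first the bounds in terms of the dimension, then the role of the activation function, and finally the ideas that we borrow.

\subsubsection{Neural Networks and Matrix Multiplication}

ReLU networks with a cubic dependence on $n$ were built in \cite{KPRS}, and \cite{RB} lowered the exponent to $\log_27$ by means of \cite{Str}. Other bilinear algorithms can be used in the same way. It is classical that $\omega<2.38$ \cite{CW}, and $\omega\le 9/4$ is proved in the recent preprints \cite{OAI,Pass}. Such a substitution keeps the product form of \eqref{eq:RB}, and it says nothing about its second factor.

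\subsubsection{Dependence on the Activation Function}

For ReLU, the scalar product takes $O(\ell)$ weights \cite{Yar}. Counting linear pieces shows that $\Omega(\ell)$ neurons are needed for strongly convex functions \cite{LS}. This is the closest published lower bound for unrestricted depth that we know, and that method does not apply to a general continuous activation function.

A bounded number of weights suffices if $\varrho$ has a non-zero second derivative at some point (see \cite{YZ}). Zhang, Lu and Zhao \cite{ZLZ} emulate ReLU at constant cost for activation functions with a kink in some derivative or with suitable behaviour at infinity, and Kratsios et al.\ \cite{KBK} compile arithmetic circuits for definable ones. For arbitrary continuous non-polynomial functions, \cite{LLPS} gives density without a rate. Maiorov and Pinkus \cite{MP} construct an exceptionally good activation function, while Almira et al.\ \cite{ALRV} fix the activation function and construct a bad target. Here the target is fixed and we look for a bad activation function.

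\subsubsection{Computation with Imprecise Components}

Restoring logical signals after every gate goes back to von Neumann \cite{vN}. That noise limits analog computation is the theme of \cite{MO}, and that imprecise elements combined with exact linear operations can reach exponential accuracy is known from analog-to-digital conversion \cite{DDGV}. Gray codes with one undetermined bit are used in metastability-containing circuits \cite{FFL}. Majorities or medians over copies, few of which are spoiled, appear in \cite{FFL,LSYZ}. Counting rank-one updates by a determinant, as in Appendix \ref{app:segment}, is a standard device (see \cite{CMP}).

\subsection{Outline}

Section \ref{sec:pre} contains the definitions and the known results that we use. Section \ref{sec:convex} proves a lower bound for strongly convex functions. Section \ref{sec:matrix} treats matrix multiplication and inversion, Section \ref{sec:pde} a parametric PDE, and Section \ref{sec:concl} lists what remains open. The three propositions are proved in the appendices.

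\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Logarithms are in base $2$, and $t_+=\max\{t,0\}$. Throughout, $\varepsilon=2^{-\ell}$ with $\ell\ge2$. We write $|\cdot|_p$ for the $p$-norm of a vector, or of a matrix seen as a vector, and $\|\cdot\|_2$ for the spectral norm. Thus $|A|_\infty\le\|A\|_2\le n|A|_\infty$ for $A\in\R^{n\times n}$. Cubes are closed and, unless stated otherwise, parallel to the axes.

\subsection{Matrix Neural Networks}

We use the networks of \cite{RB}, identifying matrices with vectors.

\begin{deff}
A \emph{$\varrho$-Matrix Neural Network} ($\varrho$-MNN) $\Phi$ is a finite sequence of affine maps. Each of them, except the last, is followed by a map that applies to every entry either $\varrho$ or the identity. The realization $R(\Phi)$ is the composition of all these maps. The number of weights $M(\Phi)$ is the number of non-zero coefficients of the affine maps.
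\end{deff}

Our lower bounds hold in a more generous model.

\begin{deff}
A \emph{$\varrho$-circuit with $W$ neurons} maps $x\in\R^d$ to $F(x,h_1,\dots,h_W)$, where
\[
h_i=\varrho\big(Z_i(x,h_1,\dots,h_{i-1})\big),\qquad i=1,\dots,W,
\]
and $Z_1,\dots,Z_W,F$ are arbitrary affine maps.
\end{deff}

Absorbing the identity neurons and the constant neurons into the affine maps turns a $\varrho$-MNN $\Phi$ into a $\varrho$-circuit with at most $M(\Phi)$ neurons.

We consider two hypotheses. The first is the one in \cite{RB}.

\begin{hyp}\label{hyp:prod}
For every $K,\eta>0$, some $\varrho$-MNN $\Pi^\varrho_{\eta,K}$ approximates $(x,y)\mapsto xy$ on $[-K,K]^2$ with uniform error at most $\eta$.
\end{hyp}

\begin{hyp}\label{hyp:inc}
The function $\varrho$ has bounded increments: $\sup_{|s-t|\le1}|\varrho(s)-\varrho(t)|<\infty$.
\end{hyp}

Bounded functions and uniformly continuous functions satisfy Hypothesis \ref{hyp:inc}.

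\subsection{Known Results}

Besides the basic properties of entropy \cite{CT}, we use three facts.

\begin{enumerate}[label=(F\arabic*)]
\item If $\varrho$ is continuous and not a polynomial, networks with one hidden layer approximate every continuous function uniformly on compact sets \cite{LLPS}. In particular, Hypothesis \ref{hyp:prod} holds.

\item Sums, differences and products of $L$-bit integers, and all prefix parities of $L$ bits, are computed by Boolean circuits of fan-in two, size $O(L\log^2L)$ and depth $O(\log L)$; see \cite{SS} and \cite[Chapter 3]{Weg}.

\item Let $\omega\ge2$ be the exponent of matrix multiplication over $\R$. For every $\tau>\omega$ there is $k\ge2$ and a bilinear algorithm for $k\times k$ matrices with at most $k^\tau$ products \cite[Chapter 15]{BCS}. Used recursively, it multiplies $n\times n$ matrices with $O(n^\tau)$ binary operations in depth $O(\log 2n)$. For bounded inputs, all intermediate values are at most $(2n)^{O(1)}$ in absolute value.
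\end{enumerate}

\section{Approximation of Strongly Convex Functions}\label{sec:convex}

We first study circuits in which the output of each neuron may be any point of a short interval. We then construct an activation function whose fine oscillations imitate this freedom.

Let $d,W\ge1$ and $P\ge2$ be integers and $D=d+W$. We write the points of $\R^D$ as $q=(x,y)\in\R^d\times\R^W$, and $x(q)$ for the first component. Let $z_1,\dots,z_W$ be affine functions on $\R^D$ such that $z_i$ depends only on $x,y_1,\dots,y_{i-1}$. Let $\kappa:\R\to\{0,\dots,P-1\}$ have at most $P$ points of discontinuity. The set of \emph{admissible states} is
\begin{equation}\label{eq:Omega}
\Omega=\big\{q: x\in[0,1]^d,\ \ \kappa(z_i(q))\le Py_i\le\kappa(z_i(q))+1\ \text{ for all } i\big\}\subset[0,1]^D.
\end{equation}

\begin{proposition}\label{prop:segment}
Let $m=3PD$. There are an absolute constant $C$ and a number $r=r(d,W,P)>0$ such that every set \eqref{eq:Omega} contains the closed Euclidean $r$-neighbourhood of a segment $[q-v,q+v]$ with
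\begin{equation}\label{eq:segment}
\log\frac1{|x(v)|_2}\le C\Big(\sqrt{\frac{m\log P}{d}}+\log^3m\Big).
\end{equation}
\end{proposition}

The proof is given in Appendix \ref{app:segment}. The square root in \eqref{eq:segment} is the source of the exponent $2$ in our results.

The activation function will be the uniform limit $\varrho$ of
\begin{equation}\label{eq:rho}
\varrho_0(t)=\tfrac14(1-|t|)_+,\qquad \varrho_j=\varrho_{j-1}+a_jg_j,\qquad a_j=\tfrac1{32}\big(\tfrac34\big)^j,
\end{equation}
where each $g_j:\R\to[-1,1]$ is continuous with compact support. Since $\sum_{j\ge1}a_j=3/32$, we have $|\varrho_j|\le11/32$ and $\varrho(0)>0$. Moreover, $\varrho$ is continuous and vanishes at infinity. By (F1), it satisfies both hypotheses.

\begin{proposition}\label{prop:real}
Let $N_0=1$. There is a rule that produces $g_j$ from the previous stages and from any integer $N_j>N_{j-1}$, in such a way that the limit $\varrho$ has the following property.

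Let $k\ge2$, and consider a $\varrho$-circuit with $d$ inputs and $W$ neurons, where $D=d+W\le N_k$. Then there are affine functions $G_1,\dots,G_W$ on $\R^D$, with $G_i$ depending only on $y_1,\dots,y_i$, such that the following holds for $z_i=Z_i(x,G_1,\dots,G_{i-1})$. Every cube $X\subset[0,1]^D$ of side $1/N_k$ on which
\begin{equation}\label{eq:tube}
\big|y_i-\tfrac12-\varrho_{k-2}(z_i)\big|\le a_k\qquad\text{for all } i
\end{equation}
contains a \emph{true point}, that is, a point at which $G_i=\varrho(z_i)$ for all $i$.
\end{proposition}

The proof is given in Appendix \ref{app:real}. At a true point $q$, induction on $i$ shows that $G_i(q)$ is the output of the $i$-th neuron on the input $x(q)$. Hence the output of the circuit agrees, at all true points, with the single affine function $\widetilde F=F(x,G_1,\dots,G_W)$.

\begin{theorem}\label{th:convex}
Let $\Psi:(0,\infty)\to[1,\infty)$ satisfy $\Psi(\ell)=o(\ell^2)$ as $\ell\to\infty$. There are an activation function $\varrho$ of the form \eqref{eq:rho} and a number $\ell_*$ with the following property. Let $\ell\ge\max\{\ell_*,\log^4d\}$, and let $\phi:[0,1]^d\to\R$ be such that $\phi(x)-|x|_2^2$ is convex. Then every $\varrho$-circuit that approximates $\phi$ with uniform error at most $2^{-\ell}$ has more than $d\,\Psi(\ell)$ neurons.
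\end{theorem}

\begin{proof}
\textbf{Step 1:} Choice of the parameters. Let $k\ge2$. Once $\varrho_{k-2}$ is known, take a step function $f_k$ with finitely many discontinuities, $|f_k|\le11/32$ and $|f_k-\varrho_{k-2}|\le a_k/2$. Let $P_k\ge2/a_k$ be an integer that bounds its number of discontinuities, and put $\kappa_k=\lfloor P_k(f_k+\frac12)\rfloor$. With $P=P_k$ and $\kappa=\kappa_k$, every point of \eqref{eq:Omega} satisfies \eqref{eq:tube}.

If $\log d\le\ell^{1/4}$ and $W\le d\Psi(\ell)$, then $m/d\le3P_k(1+\Psi(\ell))=o(\ell^2)$ and $\log^3m=O(\ell^{3/4})$. So we can choose $\ell_k\ge\ell_{k-1}+1$, starting from $\ell_1=2$, such that for $\ell\ge\ell_k$ we have $\Psi(\ell)\le\ell^2$ and the right-hand side of \eqref{eq:segment} is at most $\ell/4$ for all such $d,W$.

Take $N_1=2$. When $N_k$ is to be chosen, $\varrho_{k-1}$ is known, and hence so is $\ell_{k+1}$. We take $N_k>N_{k-1}$ so large that
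\[
D\le N_k\qquad\text{and}\qquad 2\sqrt D/N_k\le r(d,W,P_k)
\]
for the finitely many pairs with $\log d\le\ell_{k+1}^{1/4}$ and $W\le d\ell_{k+1}^2$. This defines $\varrho$. We set $\ell_*=\ell_2$.

\textbf{Step 2:} The lower bound. Let $\ell_k\le\ell<\ell_{k+1}$. Suppose that a circuit with $W\le d\Psi(\ell)$ neurons has error at most $\varepsilon=2^{-\ell}$; we may assume $W\ge1$. Take the functions $z_i$ of Proposition \ref{prop:real}, form $\Omega$ with $\kappa_k$, and apply Proposition \ref{prop:segment}. We obtain $q$ and $v$ with $|x(v)|_2\ge2^{-\ell/4}$.

Every cube of side $1/N_k$ inside $\Omega$ contains a true point. Choose a true point $p$ with $|p-q|_\infty\le1/N_k$. The $2^D$ cubes of side $1/N_k$ with a vertex at $p+v$ lie in $\Omega$, so there is a true point in each closed orthant based at $p+v$. No hyperplane strictly separates $p+v$ from these points, so $p+v$ is a convex combination of them. The same holds for $p-v$. Since $\widetilde F$ is affine and $\phi$ is convex,
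\[
\widetilde F(p\pm v)\ge\phi\big(x(p)\pm x(v)\big)-\varepsilon .
\]
Averaging and using the convexity of $\phi(x)-|x|_2^2$, we get
\[
\phi(x(p))+\varepsilon\ge\widetilde F(p)\ge\phi(x(p))+|x(v)|_2^2-\varepsilon .
\]
Thus $2^{1-\ell}\ge2^{-\ell/2}$, which is false because $\ell>2$.
\end{proof}

\section{Matrix Multiplication and Inversion Approximation}\label{sec:matrix}

Fix $\delta\in(0,1)$. We consider the following operators on $n\times n$ matrices:
\begin{equation}\label{eq:tasks}
(A,B)\mapsto AB\quad\text{for }|A|_\infty,|B|_\infty\le1,\qquad\qquad A\mapsto A^{-1}\quad\text{for }\|I-A\|_2\le\delta .
\end{equation}
Up to scaling, these are the operators of \cite{RB}. We state the lower bound for the entrywise error and the upper bound for the spectral error, so that both hold in either norm.

\begin{theorem}\label{th:lower}
Let $\Psi\ge1$ satisfy $\Psi(\ell)=o(\ell^2)$. There is a continuous function $\varrho$, vanishing at infinity and satisfying Hypotheses \ref{hyp:prod} and \ref{hyp:inc}, with the following property. For some $\ell_0=\ell_0(\Psi,\delta)$, all $n\ge1$ and all $\ell\ge\ell_0+32\log^4n$, every $\varrho$-circuit that approximates one of the operators \eqref{eq:tasks} with entrywise error at most $2^{-\ell}$ has more than $n^2\Psi(\ell)$ neurons. In particular, every such $\varrho$-MNN satisfies
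\[
M(\Phi)>n^2\,\Psi(\ell).
\]
\end{theorem}

\begin{proof}
Take $\varrho$ from Theorem \ref{th:convex} applied to $\ell\mapsto2\Psi(2\ell)$. Affine maps on the inputs and outputs of a circuit cost no neurons.

For multiplication, let $X\in[0,1]^{n\times n}$ and $\phi(X)=\tr(XX^T)=|X|_2^2$. Here $d=n^2$, and the circuit approximates $\phi$ with error $n\varepsilon$.

For inversion, let $d=n(n+1)/2$ and let $X(x)$ be the symmetric matrix whose upper triangle is $x\in[0,1]^d$. The matrix $A(x)=I+\frac\delta nX(x)$ satisfies $\|I-A\|_2\le\delta$, so its eigenvalues $\lambda_i$ lie in $(0,2)$. If $E$ is symmetric and is written in an orthonormal eigenbasis of $A$, then
\[
\frac{d^2}{dt^2}\Big|_{t=0}\tr(A+tE)^{-1}=2\sum_{i,j}\frac{E_{ij}^2}{\lambda_i^2\lambda_j}\ge\frac{|E|_2^2}4 .
\]
Hence, for $\phi(x)=8n^2\delta^{-2}\tr A(x)^{-1}$, the function $\phi(x)-|x|_2^2$ is convex. The circuit approximates $\phi$ with error $8n^3\delta^{-2}\varepsilon$.

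In both cases, for $\ell_0$ large enough, the error is at most $2^{-\ell/2}$ and $\ell/2\ge\max\{\ell_*,\log^4d\}$. Theorem \ref{th:convex} gives more than $2d\,\Psi(\ell)\ge n^2\Psi(\ell)$ neurons.
\end{proof}

For the upper bound, we convert the inputs into a digital form, compute there, and convert the results back. Only the conversions cost $\ell^2$.

\begin{proposition}\label{prop:arith}
Let $\varrho$ satisfy Hypotheses \ref{hyp:prod} and \ref{hyp:inc}. Consider an arithmetic circuit of depth $t\ge1$ with $s$ nodes, each of which is an input, a real constant or a binary operation $+,-,\times$. Let $p$ be the total number of inputs and outputs. Suppose that, on a set $X$ of inputs, all nodes take values in $[-B,B]$, where $B\ge2$. Put $\Lambda=\ell+t\log B$. Then a $\varrho$-MNN with at most
\[
C_\varrho\big(p\Lambda^2+st\Lambda\log^3\Lambda\big)
\]
weights approximates all the outputs on $X$ with error at most $2^{-\ell}$.
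\end{proposition}

The proof is given in Appendix \ref{app:arith}.

\begin{theorem}\label{th:upper}
Let $\varrho$ satisfy Hypotheses \ref{hyp:prod} and \ref{hyp:inc}, and let $\tau>\omega$. There is $C=C(\varrho,\tau,\delta)$ such that, for all $n\ge1$ and $\ell\ge2$, each operator in \eqref{eq:tasks} is approximated with spectral error at most $2^{-\ell}$ by a $\varrho$-MNN with
\[
M(\Phi)\le C\big(n^2\ell^2+n^\tau\ell\log^5\ell\big).
\]
\end{theorem}

\begin{proof}
Fix $\tau'\in(\omega,\tau)$ and multiply matrices by (F3) with exponent $\tau'$. For inversion we use the factored Neumann sum, as in \cite{RB}:
\[
\Big\|A^{-1}-\prod_{k=0}^{N-1}\big(I+(I-A)^{2^k}\big)\Big\|_2\le\frac{\delta^{2^N}}{1-\delta}.
\]
This is at most $\varepsilon/2$ for some $N=O(\log\ell)$. The powers and partial products have norms bounded in terms of $\delta$. So, for both operators, we have an arithmetic circuit with
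\[
p\le3n^2,\qquad s=O(n^{\tau'}\log\ell),\qquad t=O(\log(2n)\log\ell),\qquad\log B=O(\log2n).
\]
Apply Proposition \ref{prop:arith} with error $\varepsilon/(2n)$. Then $\Lambda=O(\ell+\log^2(2n)\log\ell)$. The powers of $\log 2n$ are absorbed by the second term of the bound, because $\tau>\tau'>2$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\gamma>\omega-2$ and consider the range $\ell\ge n^\gamma$. Every activation function satisfying Hypotheses \ref{hyp:prod} and \ref{hyp:inc} approximates the operators \eqref{eq:tasks} with $O(n^2\ell^2)$ weights. For every $\Psi\ge1$ with $\Psi(\ell)=o(\ell^2)$, one of these activation functions needs more than $n^2\Psi(\ell)$ weights throughout this range, once $\ell$ is large enough.
\end{corollary}

\begin{proof}
Take $\tau\in(\omega,2+\gamma)$. In this range, $n^{\tau-2}\log^5\ell=O(\ell)$ and $\log^4n=o(\ell)$.
\end{proof}

\begin{remark}
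The Strassen algorithm alone allows $\gamma=0.81$, and the bound of \cite{OAI,Pass} allows every $\gamma>1/4$. For $n=1$, the corollary says that $\ell^2$ is the best order for $M(\Pi^\varrho_{\varepsilon,1})$ that is valid for the whole class. Therefore, the best bound for the whole class that follows from \eqref{eq:RB} at high accuracy is $n^{\log_27}\ell^2$. In the range of the corollary, it can be improved by the factor $n^{\log_27-2}$, and neither the exponent of $n$ nor the factor $\ell^2$ can be lowered further.
\end{remark}

\section{Application to Elliptic Parametric PDEs}\label{sec:pde}

The factor $\ell^2$ cannot be avoided by approximating the solution map directly. Let $H=\{u\in H^1(0,1):u(0)=0\}$ with inner product $\int_0^1u'v'$. Split $(0,1)$ into $n$ equal intervals $I_j$. For $y\in[0,1]^n$, consider the uniformly coercive problem
\begin{equation}\label{eq:pde}
\sum_{j=1}^n(1+y_j)\int_{I_j}u_y'v'=v(1)\qquad\text{for all }v\in H .
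\end{equation}
The functions $\varphi_j\in H$ with $\varphi_j'=\sqrt n\,\mathbf 1_{I_j}$ are orthonormal. The Galerkin method on their span is exact, and $u_y=\sum_jc_j(y)\varphi_j$ with $c_j(y)=n^{-1/2}(1+y_j)^{-1}$.

\begin{corollary}
Under Hypotheses \ref{hyp:prod} and \ref{hyp:inc}, the map $y\mapsto c(y)$ of \eqref{eq:pde} is approximated with Euclidean error $2^{-\ell}$ using $O(n\ell^2)$ weights. For the activation function of Theorem \ref{th:lower}, and in the range of that theorem, more than $n\Psi(\ell)$ weights are necessary.
\end{corollary}

\begin{proof}
For the upper bound, invert the $n$ numbers $\frac23(1+y_j)\in[\frac23,\frac43]$ in parallel by Theorem \ref{th:upper}. For the lower bound, let $\phi(y)=8\sum_j(1+y_j)^{-1}=8\sqrt n\sum_jc_j(y)$. Then $\phi(y)-|y|_2^2$ is convex, and $\phi$ is approximated with error $8n\varepsilon$. We conclude as in the proof of Theorem \ref{th:lower}, with $d=n$.
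\end{proof}

\section{Conclusions}\label{sec:concl}

Among activation functions with bounded increments that can approximate products, and for $\ell\ge n^\gamma$ with $\gamma>\omega-2$, the best general bound for matrix multiplication and inversion is $n^2\ell^2$. In this range the worst case is governed by reading the inputs and writing the outputs.

Several questions remain. Our bad activation function depends on $\Psi$, and we do not know whether a single function in the class needs $c\,\ell^2$ neurons for the scalar product. We have no useful control of its modulus of continuity, and we do not know whether it can be H\"older continuous. Finally, our two bounds do not match when $\ell$ is much smaller than $n^{\omega-2}$.

\appendix

\section{Proof of Proposition \ref{prop:segment}}\label{app:segment}

We draw $q$ uniformly from $\Omega$ and ask a sequence of questions about it. The answers will carry little information, and yet they will confine $q$ to a region comparable to an ellipsoid contained in $\Omega$. We write $\hh$ for differential entropy, in bits. By Fubini's theorem, $\Omega$ has volume $P^{-W}$ and $x(q)$ is uniform in $[0,1]^d$. The proof has five steps.

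\medskip\noindent\textbf{Step 1:} Walls and zooms.
The \emph{walls of neuron $i$} are the hyperplanes $\{z_i=b\}$, where $b$ is a discontinuity of $\kappa$; there are none if $z_i$ is constant. We also call walls the hyperplanes $\{Py_i=a\}$ for $a=0,\dots,P$, and $\{x_j=0\}$, $\{x_j=1\}$. Counted with repetitions, there are at most $m$ walls. A convex set that meets $\Omega$ and meets no wall is contained in $\Omega$.

For a positive definite matrix $S$, let $\|v\|_S=(v^TSv)^{1/2}$. Write a wall as $\{w\cdot q=\beta\}$ with $w^TS^{-1}w=1$. Its distance to $q$ in this norm is $|w\cdot q-\beta|$. The wall is \emph{$(S,T)$-close} to $q$ if this distance is at most $1/T$. A \emph{zoom} of ratio $T$ on the wall replaces $S$ by $S'=S+T^2ww^T$. In an $S$-orthonormal basis one checks the following.
\begin{enumerate}[label=(Z\arabic*)]
\item We have $S\preceq S'\preceq(1+T^2)S$ and $\det S'=(1+T^2)\det S$.
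\item If the wall is $(S,T)$-close to $q$ and to $q'$, then $(q-q')^T(S'-S)(q-q')\le4$.
\item Distances to this wall are multiplied by $\sqrt{1+T^2}$, and no distance decreases.
\end{enumerate}

\noindent\textbf{Step 2:} The questions.
Put
\[
\Theta=m\log P,\qquad\lambda=\sqrt{\Theta/d}\ge1,\qquad s_*=\lceil\log m\rceil+1,
\]
\[
\lambda_s=2^{-s/2}\lambda+6s_*^2,\qquad T_0=m,\qquad T_s=5D\,2^{\lambda_s}\,T_{s-1}.
\]
Start with $S=I$ and run phases $s=1,\dots,s_*$. In phase $s$, look for the first wall whose conditional probability of being $(S,T_s)$-close to $q$, given the answers so far, exceeds $2^{-s}$. Ask whether it is close. If it is, zoom on it with ratio $T_s$. Repeat until there is no such wall. Thus, given the answers up to the end of phase $s$,
\begin{equation}\label{eq:few}
\text{the expected number of $(S,T_s)$-close walls is at most }2^{-s}m .
\end{equation}
This also holds, trivially, for $s=0$.

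By (Z3), a wall that receives a negative answer is never asked about again. Also by (Z3), a wall at Euclidean distance $\rho$ from $q$ receives at most $1+(\log(1/\rho))_+$ positive answers. Since $q$ has a bounded density with compact support, the expected number of questions is finite. So the record $Z$ of all answers is a countably valued function of $q$ with finite entropy $\HH$. We only consider records of positive probability.

Let $J_s$ be the number of zooms in phase $s$, and $J=\sum_sJ_s$. A question whose answer is positive with probability $\pi>2^{-s}$ has entropy at most $\pi\log(e/\pi)\le(s+2)\pi$. By the chain rule,
\begin{equation}\label{eq:H}
\HH\le\sum_{s=1}^{s_*}(s+2)\,\E J_s .
\end{equation}

\noindent\textbf{Step 3:} Many zooms force a perturbation to increase the entropy.
Fix $s$ and a record. Let $S$ and $S'$ be the matrices at the beginning and at the end of phase $s$, and let $j=J_s$. The matrix $S'-S$ has rank at most $k=\min\{j,D\}$. Choose an $S$-orthonormal basis in which its quadratic form is diagonal, with entries $\mu_1\ge\dots\ge\mu_D\ge0$. By (Z1),
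\[
\prod_{a\le k}(1+\mu_a)=(1+T_s^2)^j .
\]
Let $u$ be uniform in the cube centred at $0$ with side $\xi=1/(\sqrt D\,T_{s-1})$ in this basis, and independent of $q$ given the record. Put $c=q+u$. Since $S\succeq I$,
\begin{equation}\label{eq:u}
|u|_\infty\le\|u\|_S\le\frac1{2T_{s-1}}\le\frac1{2m}.
\end{equation}

Suppose $j\ge1$. By (Z2), two points with this record satisfy $(q-q')^T(S'-S)(q-q')\le4j$. Hence, once $c$ is known, the $a$-th coordinate of $u$ in our basis lies in an interval of length at most
\[
\min\big\{\xi,\,2\sqrt{j/\mu_a}\big\}\le\sqrt{8j/(1+\mu_a)} .
\]
Conditionally on the record, $\hh(u,c)=\hh(u)+\hh(q)$. Therefore
\[
\hh(c)-\hh(q)=\hh(u)-\hh(u\mid c)\ge\sum_{a\le k}\log\Big(\xi\sqrt{\frac{1+\mu_a}{8j}}\Big)\ge j\log T_s-k\log\frac{\sqrt{8j}}\xi .
\]
We have $j^k\le(eD)^j$, since $(j/D)^D\le e^j$. Thus $(\sqrt{8j}/\xi)^k\le(5DT_{s-1})^j$, and the right-hand side above is at least $j\lambda_s$. For $j=0$ we simply use $\hh(c)\ge\hh(q)$.

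Since $q$ is uniform and $Z$ is a function of $q$, we have $\hh(q\mid Z)=-W\log P-\HH$. Averaging over the records gives
\begin{equation}\label{eq:low}
\hh(c\mid Z)\ge-W\log P-\HH+\lambda_s\,\E J_s .
\end{equation}

\noindent\textbf{Step 4:} Few close walls prevent this increase.
Fix the record again. Call neuron $i$ \emph{undecided} at a point if one of its walls is $(S,2T_{s-1})$-close to that point. This depends only on the value of $z_i$, and hence only on the coordinates that precede $y_i$.

Define a probability density $\pi_Z$ on $\R^D$ by drawing the standard coordinates in order, each uniformly from an interval enlarged by $1/(2m)$ on both sides. For $y_i$, if neuron $i$ is decided, the interval is $[\kappa(z_i)/P,(\kappa(z_i)+1)/P]$. For all other coordinates it is $[0,1]$.

If neuron $i$ is decided at $c$, then by \eqref{eq:u} none of its walls meets the segment $[c,q]$, so $\kappa(z_i(c))=\kappa(z_i(q))$. It follows that every coordinate of $c$ lies in the corresponding enlarged interval. If $U$ neurons are undecided at $c$, then
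\[
\pi_Z(c)\ge(1+P/m)^{-D}P^{W-U}\ge\tfrac12P^{W-U}.
\]
Each neuron that is undecided at $c$ has a wall that is $(S,T_{s-1})$-close to $q$. So $\E U\le2^{1-s}m$ by \eqref{eq:few}. Gibbs' inequality now yields
\[
\hh(c\mid Z)\le-\E\log\pi_Z(c)\le1-W\log P+2^{1-s}\Theta .
\]
Together with \eqref{eq:low}, this gives
\begin{equation}\label{eq:key}
\lambda_s\,\E J_s\le\HH+1+2^{1-s}\Theta .
\end{equation}

\noindent\textbf{Step 5:} Conclusion.
We have $\sum_{s\le s_*}(s+2)/\lambda_s\le\frac12$ and $\sum_{s\ge1}(s+2)2^{1-s/2}\le27$. Inserting \eqref{eq:key} into \eqref{eq:H}, we get $\HH\le\frac12(\HH+1)+27\Theta/\lambda$. Since $\Theta/\lambda=d\lambda\le\Theta$, it follows that
\[
\HH\le55\,d\lambda\qquad\text{and, by \eqref{eq:key},}\qquad\E J\le10\,\Theta .
\]
So $J\le20\Theta$ with probability at least $1/2$. The conditional entropy of $x(q)$ is non-positive for every record, and its average is at least $-\HH$. Hence there is a record with $J\le20\Theta$ for which this entropy is at least $-2\HH$.

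Fix this record. Let $S$ be its final matrix, $T=T_{s_*}$, and $\sigma=\max\{|x(v)|_2:\|v\|_S\le1\}$. By (Z2), two points with this record satisfy $\|q-q'\|_S^2\le D+4J\le81\Theta$. Thus each coordinate of $x(q)$ lies in an interval of length $9\sqrt\Theta\,\sigma$, and
\[
9\sqrt\Theta\,\sigma\ge2^{-2\HH/d}\ge2^{-110\lambda}.
\]
Since $2^{-s_*}m\le1/2$, \eqref{eq:few} provides $q\in\Omega$ with no $(S,T)$-close wall. The ellipsoid $\{q':\|q'-q\|_S\le1/T\}$ is then contained in $\Omega$. Choose $v$ with $\|v\|_S=1/(2T)$ and $|x(v)|_2=\sigma/(2T)$. Since $\log T=O(\lambda+\log^3m)$, we obtain \eqref{eq:segment}. Finally, $S\preceq(1+T^2)^{20\Theta}I$ by (Z1), so we may take $r=(2T)^{-1}(1+T^2)^{-10\Theta}$. \qed

\section{Proof of Proposition \ref{prop:real}}\label{app:real}

We need two lemmas. The first one provides the functions $g_j$.

\begin{lemma}\label{lem:signs}
For every $T\ge1$ there is a continuous compactly supported $g:\R\to[-1,1]$ with the following property. Consider at most $T$ triples $(t_i,u_i,\sigma_i)$ with $|t_i|\le T$, $1/T\le|u_i|\le T$ and $\sigma_i=\pm1$, such that $\sigma_i=\sigma_{i'}$ whenever $|t_i-t_{i'}|<1/T$. Then there is $s\in[0,1/T]$ with $g(t_i+u_is)=\sigma_i$ for all $i$.
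\end{lemma}

\begin{proof}
Let $0<\eta<1/(12T)$. Put independent uniform signs at the nodes of $\eta\Z\cap[-T-1,T+1]$ and zero at the other nodes, and interpolate linearly.

Fix a family of triples. A \emph{trial} is a point $s\in20T\eta\Z\cap[0,1/(4T^2)]$. It succeeds if, for each $i$, all nodes within $3\eta$ of $t_i+u_is$ carry the sign $\sigma_i$. Points with opposite signs are at distance at least $1/(2T)>6\eta$, so these requirements are compatible. Hence a trial succeeds with probability at least $2^{-7T}$.

Between consecutive trials, each point moves by at least $20\eta$. So, for each pair $(i,i')$, the nodes used by $i$ in a given trial are used by $i'$ in at most one trial. We can therefore select at least $1/(80T^5\eta)$ trials with disjoint sets of nodes. The probability that all of them fail is at most $e^{-c/\eta}$, where $c=c(T)>0$.

Classify the families by their size, their signs and the integers $\lfloor t_i/\eta\rfloor,\lfloor u_i/\eta\rfloor$. There are $O(\eta^{-2T})$ classes, and we select one family in each. For small $\eta$, some outcome gives a successful trial $s$ for every selected family. For another family of the same class, the points $t_i+u_is$ change by at most $2\eta$. So $g$ still equals $\sigma_i$ at them.
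\end{proof}

For an affine function $\zeta$, let $\|\zeta\|$ and $\osc\zeta$ be its supremum norm and its oscillation on $Q=[0,1]^D$.

\begin{lemma}\label{lem:cube}
Let $\zeta_1,\dots,\zeta_p$ be affine. Every cube $X\subset Q$ of side $\xi$ contains a cube of side $4^{-p}\xi$ on which $|\zeta_i|\ge4^{-p}\xi\|\zeta_i\|$ for all $i$.
\end{lemma}

\begin{proof}
By iteration, it suffices to treat one function $\zeta$. The maximum $\mu$ of $|\zeta|$ on $X$ is attained at a vertex. The oscillation on $X$ is $\xi\osc\zeta\le2\mu$. Hence $\|\zeta\|\le\mu+(1-\xi)\osc\zeta\le2\mu/\xi$. On the cube of side $\xi/4$ at that vertex, $|\zeta|\ge\mu/2\ge\xi\|\zeta\|/4$.
\end{proof}

We now prove the proposition in four steps.

\medskip\noindent\textbf{Step 1:} The rule.
Let $R_0=1$. Given $N_j$, put $\xi_j=4^{-N_j^2}/N_j$. Choose $R_j\ge R_{j-1}+1$ such that
\begin{align}
\varrho_{j-1}(t)&=0&&\text{if }|t|\ge\xi_jR_j,\label{eq:supp}\\
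|\varrho_{j'}(t)-\varrho_{j'}(t')|&\le a_j/20&&\text{if }j'<j\text{ and }|t-t'|\le1/R_j.\label{eq:mod}
\end{align}
Define
\[
\theta_j=\frac1{4N_jR_j},\qquad T_j=\frac{20\cdot2^{N_j}}{a_j\,\xi_j\,\theta_j^2},
\]
and let $g_j$ be given by Lemma \ref{lem:signs} with $T=T_j$.

\medskip\noindent\textbf{Step 2:} The functions $G_i$.
We treat the neurons in order, so that $z_i$ is known when $G_i$ is defined. If $z_i$ is constant, we put $G_i=\varrho(z_i)$ and ignore this neuron from now on. The other neurons are arranged in groups. The members of a group share the function $G_i$ and a \emph{level} $j\ge k$.

Call an earlier neuron $i'$ a \emph{candidate} if $\|z_i-z_{i'}\|\le\theta_{j'}$, where $j'$ is its level. If there are candidates, $i$ joins the group of one that minimizes $\|z_i-z_{i'}\|$. Otherwise, $i$ founds a new group. Its level is the least $j\ge k$ such that $\|z_i\|\le R_j$ and $\osc z_i\ge1/R_j$, and
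\[
G_i=\begin{cases}
y_i-\frac12&\text{if }j=k,\\
0&\text{if }j>k\text{ and }\|z_i\|>R_{j-1},\\
\varrho_{j-2}(z_i(0))&\text{otherwise.}
\end{cases}
\]
For a neuron of level $j$, the function $z_i$ is within $W\theta_j\le1/(4R_j)$ of that of its founder. Hence
\begin{equation}\label{eq:size}
\|z_i\|\le2R_j,\qquad\osc z_i\ge1/(2R_j).
\end{equation}
Moreover, if $i>i'$ belong to different groups of levels at most $j$, then
\begin{equation}\label{eq:sep}
\|z_i-z_{i'}\|\ge2^{-i}\theta_j .
\end{equation}
This is clear if $i'$ was not a candidate for $i$. Otherwise, $i$ joined a neuron $i''<i$ with $\|z_i-z_{i''}\|\le\|z_i-z_{i'}\|$. Then $\|z_{i'}-z_{i''}\|\le2\|z_i-z_{i'}\|$, and \eqref{eq:sep} follows by induction on $i$.

\medskip\noindent\textbf{Step 3:} A subcube and a direction.
Let $X$ be as in the statement. Apply Lemma \ref{lem:cube} to the functions $z_i$ and $z_i-z_{i'}$, of which there are at most $N_k^2$. We obtain a cube $X'\subset X$ of side $\xi_k$ on which
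\begin{equation}\label{eq:point}
|z_i|\ge\xi_k\|z_i\|,\qquad|z_i-z_{i'}|\ge\xi_k\|z_i-z_{i'}\| .
\end{equation}
Apply it also to the functions $z_i-z_i(0)$ on $Q$. By \eqref{eq:size}, we obtain $v\in Q$ such that $u_i=z_i(v)-z_i(0)$ satisfies
\begin{equation}\label{eq:slope}
1/T_j\le\xi_j/(4R_j)\le|u_i|\le4R_j\le T_j
\end{equation}
whenever $i$ has level at most $j$.

A founder of level $j$ satisfies $|G_i-\varrho_{j-2}(z_i)|\le a_j$ on $X'$. In the first case of the definition of $G_i$, this is \eqref{eq:tube}. In the second, $\varrho_{j-2}(z_i)=0$ by \eqref{eq:point} and \eqref{eq:supp}. In the third, $\osc z_i<1/R_{j-1}$ and \eqref{eq:mod} applies. By \eqref{eq:mod} again, every neuron of level $j$ satisfies
\begin{equation}\label{eq:entry}
|G_i-\varrho_{j-1}(z_i)|\le a_j+\frac{a_j}{20}+a_{j-1}\le2a_{j-1}\qquad\text{on }X'.
\end{equation}

\noindent\textbf{Step 4:} The true point.
Let $q_{k-1}$ be the vertex of $X'$ with the smallest coordinates. For $j\ge k$ we construct $q_j=q_{j-1}+s_jv$, with $s_j\in[0,1/T_j]$, such that
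\begin{equation}\label{eq:steer}
|G_i(q_j)-\varrho_j(z_i(q_j))|\le2a_j\qquad\text{for all $i$ of level at most }j .
\end{equation}
All these points lie in $X'$, because $\sum_{j\ge k}1/T_j\le\xi_k$.

Suppose that $q_{j-1}$ is given, and consider the neurons of level at most $j$. Put $t_i=z_i(q_{j-1})$ and $e_i=G_i(q_{j-1})-\varrho_{j-1}(t_i)$. By the previous step of the induction and by \eqref{eq:entry}, $|e_i|\le2a_{j-1}=\frac83a_j$.

Join $i$ and $i'$ when $|t_i-t_{i'}|<1/T_j$. By \eqref{eq:sep} and \eqref{eq:point}, each connected component lies in a single group. Choose a representative $i_0$ in each component, and give all its members the sign $\sigma_i$ of $e_{i_0}$, with $+1$ if $e_{i_0}=0$. By \eqref{eq:size} and \eqref{eq:slope}, Lemma \ref{lem:signs} applies. It gives $s_j$ such that $g_j(z_i(q_j))=\sigma_i$ for all these neurons.

For $i$ in the component of $i_0$, we have $G_i=G_{i_0}$ and
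\[
|z_i(q_j)-t_{i_0}|\le\frac{N_j+4R_j}{T_j}\le\frac1{R_j},\qquad|G_i(q_j)-G_i(q_{j-1})|\le\frac1{T_j}\le\frac{a_j}{20}.
\]
Using \eqref{eq:mod}, we conclude that
\[
|G_i(q_j)-\varrho_j(z_i(q_j))|\le|e_{i_0}-\sigma_ia_j|+\frac{a_j}{10}\le\Big(\frac53+\frac1{10}\Big)a_j\le2a_j .
\]
This is \eqref{eq:steer}. The points $q_j$ converge in $X'$, and $\varrho_j\to\varrho$ uniformly. So their limit is a true point. \qed

\section{Proof of Proposition \ref{prop:arith}}\label{app:arith}

In this appendix, constants may depend on $\varrho$. Composing the networks of Hypothesis \ref{hyp:prod}, we can approximate every polynomial, and hence every continuous function, uniformly on a compact box. We use this only for finitely many functions, boxes and accuracies. The resulting networks have bounded size, and we call them \emph{blocks}.

Hypothesis \ref{hyp:inc} gives $|\varrho(s)-\varrho(t)|\le C(1+|s-t|)$. Estimates of this form are preserved by composition. Therefore the block
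\[
\psi(t)=R(\Pi^\varrho_{1/40,6})(t,1)-R(\Pi^\varrho_{1/40,6})(t,0)
\]
is bounded on $\R$. It satisfies $|\psi(t)-t|\le1/20$ for $|t|\le6$, in which case we say that the reading $\psi(t)$ is \emph{accurate}.

We first emulate a ReLU circuit by correcting all its gates simultaneously.

\begin{lemma}\label{lem:relu}
Consider at most $L$ inputs $x$ and at most $L$ gates
\[
y_i=\Big(\beta_i(x)+\sum_{i'<i}w_{ii'}y_{i'}\Big)_+,
\]
where $\beta_i$ is affine, each gate reads at most four variables, and $\sum_{i'}|w_{ii'}|\le10$. A $\varrho$-MNN with $O(L^2)$ weights approximates all the $y_i$ within $1/10$ on the set where $|\beta_i(x)|\le2^L$ for all $i$.
\end{lemma}

\begin{proof}
Let $\cl$ be the projection onto $[-3,3]$. For each gate we keep an estimate $\hat y_i$ and a flag $\alpha_i$. We write $\hat z_i=\beta_i(x)+\sum_{i'}w_{ii'}\hat y_{i'}$. The network works in rounds and maintains
\begin{equation}\label{eq:inv}
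|\hat y_i-(\hat z_i)_+|\le\Delta_i,\qquad|\alpha_i-\cl(\hat z_i/\Delta_i)|\le1/10 .
\end{equation}
Initially $\hat y_i=\alpha_i=0$ and $\Delta_i=200^i2^L$. Each round halves all the $\Delta_i$. We describe it for one gate and omit the index.

Let $K=\sup|\psi|+3$. The normalized error is
\[
e=\frac{\hat y-\hat z_+}\Delta=\min\Big\{\frac{\hat y}\Delta,\frac{\hat y-\hat z}\Delta\Big\}\in[-1,1].
\]
We claim that it is within $1/20$ of
\[
\min\Big\{\psi\Big(\frac{\hat y}\Delta\Big)+K(\alpha-1)_+,\ \psi\Big(\frac{\hat y-\hat z}\Delta\Big)+K(-\alpha-1)_+\Big\}.
\]
If $|\alpha|\le2$, both readings are accurate, and a penalty is added only to the reading of the larger argument. If $\alpha>2$, the first entry is at least $3$ and the second is $\psi(e)$. The case $\alpha<-2$ is symmetric.

This expression is a fixed continuous function of three bounded quantities, namely $\alpha$ and the two readings. So a block computes $\tilde e$ with $|\tilde e-e|\le1/10$. We set $\hat y'=\hat y-\Delta\tilde e$ at all gates at once. Each estimate moves by at most $2\Delta_i$, so $|\hat z_i'-\hat z_i|\le20\Delta_i/200=\Delta_i/10$. Hence $|\hat y'-\hat z'_+|\le\Delta/5\le\Delta/2$.

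Similarly, $\cl(2\hat z'/\Delta)$ is within $1/20$ of
\[
\cl\big(\psi(2\hat z'/\Delta)+2K(\alpha-2)_+-2K(-\alpha-2)_+\big).
\]
Indeed, the reading is accurate if $|\alpha|\le5/2$, which settles the case $|\alpha|\le2$. If $\alpha>2$, then $2\hat z'/\Delta>3.6$. Both quantities then equal $3$, because either the reading is accurate or the penalty is at least $K$. The case $\alpha<-2$ is symmetric. A block that computes this expression within $1/20$ gives the new flag, and \eqref{eq:inv} holds with $\Delta/2$.

By \eqref{eq:inv} and induction on $i$, we have $|\hat y_i-y_i|\le2\Delta_i$. Thus $O(L)$ rounds suffice. A round has a bounded number of layers and $O(L)$ weights, including the identity neurons that carry the inputs, estimates and flags.
\end{proof}

Next we define the digital form of a number. For $y=y_L\in[0,2^L-1]$ and $j=L,\dots,1$, put
\begin{equation}\label{eq:gray}
\begin{gathered}
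u_j=(y_j-2^{j-1}+1)_+,\qquad v_j=(y_j-2^{j-1})_+,\\
\gamma_j(y)=u_j-v_j,\qquad y_{j-1}=y_j-u_j-v_j .
\end{gathered}
\end{equation}
If $y_j\le2^{j-1}-1$, then $\gamma_j=0$ and $y_{j-1}=y_j$. If $y_j\ge2^{j-1}$, then $\gamma_j=1$ and $y_{j-1}=2^j-1-y_j$. In between, $y_{j-1}=2^{j-1}-1$. So $\gamma(k)$ is the reflected Gray code of the integer $k$, and exactly one coordinate of $\gamma$ varies on $[k,k+1]$.

We say that $w\in[-\frac1{10},\frac{11}{10}]^L$ \emph{encodes} $k\in\{0,\dots,2^L-2\}$ if $|w_j-\gamma_j(k)|\le1/10$ for every $j$ except, possibly, the coordinate in which $\gamma(k)$ and $\gamma(k+1)$ differ.

\begin{lemma}\label{lem:conv}
There are two $\varrho$-MNNs with $O(L^2)$ weights with the following properties. The first maps every $y\in[0,2^L-1)$ to a vector that encodes $\lfloor y\rfloor$. The second maps every vector that encodes $k$ to a number within $1/10$ of $[k,k+1]$.
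\end{lemma}

\begin{proof}
All the quantities in \eqref{eq:gray} are non-negative, so they can be written as gates. The first network is given by Lemma \ref{lem:relu}, with $5L$ in place of $L$.

For the second, put $y_0=0$ and, for $j=1,\dots,L$,
\[
b_j=\big(2^j(2w_j-\tfrac12)\big)_+-\big(2^j(2w_j-\tfrac32)\big)_+,\qquad
y_j=y_{j-1}+\min\{2^j-1-2y_{j-1},\,b_j\}.
\]
Then $b_j\in[0,2^j]$ and $y_j\in[0,2^j-1]$. If $w_j\le1/10$, then $y_j=y_{j-1}$. If $w_j\ge9/10$, then $y_j=2^j-1-y_{j-1}$. So these steps invert \eqref{eq:gray}.

Let $j$ be the exceptional coordinate. The lower coordinates form the code of $2^{j-1}-1$, so $y_{j-1}=2^{j-1}-1$ and $y_j\in[2^{j-1}-1,2^{j-1}]$. The remaining steps map this interval isometrically onto $[k,k+1]$. Since $\min\{a,b\}=a-(a-b)_+$, each step takes four gates, and Lemma \ref{lem:relu} applies again.
\end{proof}

\begin{lemma}\label{lem:op}
Let $\Gamma$ be a binary operation on $\{0,\dots,2^L-1\}$ that is computed, in Gray code, by a circuit of $s'$ NAND gates of depth $t'\ge1$. There is an arrangement of $O(s'+L)$ blocks, of depth $O(t')$, with the following property. If its inputs encode $k$ and $k'$, and
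\[
\Gamma\big(\{k,k+1\}\times\{k',k'+1\}\big)\subset\{k'',k''+1\},\qquad 0\le k''\le 2^L-2,
\]
then its output encodes $k''$.
\end{lemma}

\begin{proof}
Take disjoint closed intervals $I_1,\dots,I_5\subset(\frac1{10},\frac9{10})$ of positive length. Let $\chi_c:\R\to[0,1]$ be continuous, equal to $0$ to the left of $I_c$ and to $1$ to its right.

Make five copies of the circuit. In copy $c$, apply $\chi_c$ to every input coordinate, and evaluate the gates by $1-\chi_1(a)\chi_1(b)$. For each output coordinate, apply $\chi_1$ to the five results and take the median. Replace all these functions by blocks with error $1/10$. Every signal then stays in $[-\frac1{10},\frac{11}{10}]$.

The exceptional coordinate of each input lies in at most one interval $I_c$. So at least three copies receive, within $1/10$, the codes of a pair in $\{k,k+1\}\times\{k',k'+1\}$. Each of them returns $\gamma(k'')$ or $\gamma(k''+1)$ within $1/10$. The median is therefore correct wherever these two codes agree.
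\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arith}]
We may assume that $B$ is a power of two. For $i=0,\dots,t$, put $\eta_i=2^{-\lceil\ell\rceil-1}(16B)^{i-t}$. Define $L$ by $2^{L-1}=4B/\eta_0$, so that $L=O(\Lambda)$.

At a node of depth $i$, an integer $a$ stands for the number $(a-2^{L-1})\eta_i$. If the exact value of the node is $v$, we represent it by a vector that encodes
\[
k=2^{L-1}+\lfloor v/\eta_i-\tfrac12\rfloor .
\]
Both $k$ and $k+1$ then stand for numbers within $\frac32\eta_i$ of $v$. Inputs and constants have depth $0$. The inputs are encoded by Lemma \ref{lem:conv}, and the constants by biases.

At an operation of depth $i$, let $\Gamma$ perform the operation exactly on the numbers for which its arguments stand, divide by $\eta_i$, round down, and add $2^{L-1}$, modulo $2^L$. For the four relevant pairs of arguments, the result of the exact operation differs from $v$ by at most $\frac32\eta_{i-1}(2B+1)\le\eta_i/4$. Hence $\Gamma$ takes values in $\{k,k+1\}$ on them, and Lemma \ref{lem:op} produces the required vector. At the outputs, Lemma \ref{lem:conv} and an affine map recover $v$ within $2\eta_t\le2^{-\ell}$.

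The conversions run in parallel and use $O(pL^2)$ weights. The Gray code is obtained from the binary code by parities of adjacent bits, and the binary code from the Gray code by prefix parities. All the $\eta_i$ are powers of two. So, by (F2), each $\Gamma$ has a circuit of size $O(L\log^2L)$ and depth $O(\log L)$. The part between the conversions thus has $O(sL\log^2L)$ signals and depth $O(t\log L)$. Carrying each signal through the layers with identity neurons costs $O(stL\log^3L)$ weights in total.
\end{proof}

\end{document}
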